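\documentclass{amsart}
\usepackage{amsmath,amssymb,mathrsfs,booktabs}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defi}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Exact capped relaxations over a box]{Exact capped relaxations for the box-constrained matrix rank minimization problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we ask whether the exact capped-$\ell_1$ relaxation of rank-penalized problems with a convex Lipschitz loss survives entrywise bounds on the matrix. For a box containing the origin, it does so if and only if the origin is an interior point. We then determine how far the exponent $p$ of a capped-$\ell_p$ penalty must be lowered. For $n\times n$ matrices the worst case is $p=2^{-\Theta(n^2)}$, and it occurs for a box all of whose intervals are $[0,1]$ or $[-1,0]$. The proof encodes order $n^2$ successive squarings in sign conditions and one rank bound. When all entries share one interval, the best exponent is $1/2$ if zero is an endpoint and $1$ otherwise. In each such case we find the largest valid cap, up to factors independent of the dimensions.
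\end{abstract}

\keywords{low-rank approximation, exact relaxation, box constraints, error bound, \L ojasiewicz exponent}
\subjclass[2020]{15A03, 90C26, 14P10, 65F55}
\maketitle

\section{Introduction}

In many applications of low-rank optimization, the range of each entry is known in advance. Pixel intensities lie in $[0,1]$, ratings lie in $[1,5]$, and an interaction coefficient may have a prescribed sign. This paper concerns the problem
\begin{equation}\label{l0}
\min_{X\in\B}\ \F_0(X):=f(X)+\lambda\rank(X),\qquad
\B=\{X\in\R^{m\times n}: l_{ij}\le X_{ij}\le u_{ij}\},
\end{equation}
where $3\le n\le m$, $\lambda>0$, the bounds $l_{ij}<u_{ij}$ are finite, and $f:\R^{m\times n}\to[0,\infty)$ is convex and $L_f$-Lipschitz in the Frobenius norm. A typical loss for data with outliers is
\begin{equation}\label{loss}
f(X)=\|\mathscr A(X)-b\|_1
\end{equation}
with a linear map $\mathscr A$. For $0<p\le1$ and $\nu>0$, the capped-$\ell_p$ relaxation of \eqref{l0} is
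\begin{equation}\label{lc}
\min_{X\in\B}\ \F(X):=f(X)+\lambda\sum_{i=1}^n\min\{1,(\sigma_i(X)/\nu)^p\}.
\end{equation}

For vectors with a cardinality penalty, Bian and Chen \cite{BC} proved that the relaxation with $p=1$ and small $\nu$ is exact on boxes containing the origin. Yu and Zhang \cite{YZ} obtained the matrix version for $\nu<\lambda/L_f$. Their model has no box, although their test images are normalized to $[0,1]$. There is an obstacle to including one: deleting small coordinates of a vector keeps it in such a box, while deleting small singular values of a matrix need not. We ask whether the box can be restored and, when it cannot, which exponent $p$ is needed.

Exact penalties are commonly derived from error bounds. For rank constraints, Bi and Pan \cite{BP} proved Lipschitz error bounds on norm balls, density matrices and correlation matrices. Their constant for the cube $[-1,1]^{m\times n}$ is $\sqrt{1+mn}$. Qian, Pan and Liu \cite{QPL} gave pointwise criteria for such bounds, checked them on several nonnegative and semidefinite sets, and deduced exact surrogates for the rank. Budzinskiy \cite{Bud} obtained local Lipschitz estimates under transversality. Without regularity assumptions, Chen, Sun and Zhang \cite{CSZ} proved a H\"older bound for rank-constrained affine sets, with an explicit exponent depending on the dimensions. For the sign-constrained Stiefel manifold, Chen, He and Zhang \cite{CHZ} showed that the exponent $1/2$ works in every dimension. One might expect sign constraints on low-rank matrices to be equally mild.

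Our main result is that they are not. An effective \L ojasiewicz inequality shows that $p=9^{-4mn}$ works for every box (Proposition \ref{universal}). For square matrices this general estimate has the right order. We construct a box with intervals $[0,1]$ and $[-1,0]$, and one loss of the form \eqref{loss}, for which \eqref{lc} is inexact for every $p>2^{-cn^2}$ and every $\nu>0$ (Theorem \ref{main}). Here $c>0$ is an absolute constant.

We also characterize the boxes containing the origin for which $p=1$ works (Theorem \ref{origin}). For $\B=[l,u]^{m\times n}$ we obtain the following complete answer (Theorem \ref{common}). The last column holds for small $\lambda/L_f$, up to factors depending only on $l$ and $u$.
\begin{center}
\begin{tabular}{ccc}
\toprule
interval & largest $p$ & threshold for $\nu$\\
\midrule
$lu<0$ & $1$ & $\lambda/(L_f\sqrt n)$\\
$lu>0$ & $1$ & $\lambda/(L_f\sqrt m)$\\
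$lu=0$ & $1/2$ & $\lambda^2/(L_f^2\sqrt{mn})$\\
\bottomrule
\end{tabular}
\end{center}
In particular, the optimal error bound constant for the cube has order $\sqrt n$. All our results concern global minimizers.

\medskip\noindent\textbf{Notations.}
Let $[n]=\{1,\dots,n\}$. The singular values of $X$ are $\sigma_1(X)\ge\dots\ge\sigma_n(X)$, and $X_{[r]}$ is a singular value decomposition of $X$ truncated after $r$ terms. We put $\B_r=\{X\in\B:\rank X\le r\}$. Distances are taken in the Frobenius norm, and $\|\cdot\|_1$ is the entrywise $\ell_1$ norm. The coordinate vectors are $e_i$, and $\mathbf 1$ is the all-ones vector. A \emph{sign box} is a box each of whose intervals is $[0,1]$ or $[-1,0]$.

\section{Exact continuous relaxations for \eqref{l0}}

In this section, we reduce both exactness and its failure to estimates of $\dist(X,\B_r)$. Note that $\F\le\F_0$, and that both functions attain their minima on the compact set $\B$.

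\begin{defi}
The relaxation \eqref{lc} is \emph{exact} if it has the same optimal value and the same global minimizers as \eqref{l0}. Given $\B$, $\lambda$ and $L_f$, let $\bar\nu_p$ be the supremum of those $\nu$ for which it is exact for every convex $L_f$-Lipschitz $f\ge0$, with $\sup\emptyset=0$. The exponent $p$ is \emph{admissible} for $\B$ if $\bar\nu_p>0$ for all $\lambda,L_f>0$.
\end{defi}

Decreasing $p$ or $\nu$ moves $\F$ towards $\F_0$, and therefore preserves exactness.

\subsection{Sufficient conditions}
The first lemma is the usual passage from an error bound to an exact penalty; compare \cite{BP,QPL}.

\begin{lemma}\label{suff}
Suppose that
\begin{equation}\label{eb}
\dist(X,\B_r)\le C\sum_{i>r}\sigma_i(X)^p
\end{equation}
whenever $X\in\B$, $0\le r<n$ and $\sigma_{r+1}(X)<\nu$. If $\nu^p<\lambda/(CL_f)$, then \eqref{lc} is exact, and its global minimizers have no singular value in $(0,\nu)$.
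\end{lemma}
\begin{proof}
Given $X\in\B$, let $r$ be the number of its singular values that are at least $\nu$, and let $Z$ be a nearest point of $\B_r$. Then
\[
\F(Z)\le\F_0(Z)\le \F(X)-(\lambda\nu^{-p}-CL_f)\sum_{i>r}\sigma_i(X)^p .
\]
Hence the optimal values agree, and every minimizer of $\F_0$ minimizes $\F$. If $X$ minimizes $\F$, the last sum vanishes, so $\F_0(X)=\F(X)$.
\end{proof}

We use the following result of Kurdyka and Spodzieja \cite{KS}. If $\Psi$ is a real polynomial map of degree $d$ in $q$ variables, then near each of its zeros
\begin{equation}\label{ks}
\|\Psi(x)\|\ge c\,\dist(x,\Psi^{-1}(0))^{d(6d-3)^{q-1}}
\end{equation}
for some $c>0$. If $\Psi$ has a zero, a finite covering gives \eqref{ks} on any compact set.

\begin{prop}\label{universal}
The exponent $p=9^{-4mn}$ is admissible for every box.
\end{prop}
\begin{proof}
Fix $r$. If $\B_r=\emptyset$, then $\sigma_{r+1}$ has a positive minimum on $\B$, so there is nothing to check in Lemma \ref{suff} for small $\nu$. Otherwise let $\Psi(P,Q,S,T)$ have the components
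\[
(PQ)_{ij}-l_{ij}-S_{ij}^2,\qquad u_{ij}-(PQ)_{ij}-T_{ij}^2,
\]
where $P\in\R^{m\times r}$ and $Q\in\R^{r\times n}$. This is a quadratic map in at most $4mn$ variables. It has zeros, and they satisfy $PQ\in\B_r$.

For $X\in\B$, choose uniformly bounded factors with $PQ=X_{[r]}$, and put $S_{ij}=\sqrt{X_{ij}-l_{ij}}$ and $T_{ij}=\sqrt{u_{ij}-X_{ij}}$. Then $\|\Psi\|=\sqrt2\|X-X_{[r]}\|_F$. By \eqref{ks}, there is a zero within distance $O(\|X-X_{[r]}\|_F^p)$. Since multiplication is Lipschitz on bounded sets, \eqref{eb} follows.
\end{proof}

\subsection{Necessary conditions}
The next lemma bounds the threshold from above.

\begin{lemma}\label{test}
Let $r\ge1$ and $C>0$. Suppose that $\B$ contains matrices $M$ of rank $r+1$, with arbitrarily small $\sigma_{r+1}(M)$, such that
\[
\sigma_r(M)\ge(r+1)\lambda/L_f,\qquad \dist(M,\B_r)\ge C\sigma_{r+1}(M)^p .
\]
Then $\bar\nu_p\le(\lambda/(CL_f))^{1/p}$.
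\end{lemma}
\begin{proof}
Let $\nu^p>\lambda/(CL_f)$. Take such an $M$ with $\sigma_{r+1}(M)<\nu$, and let $f(X)=L_f\|X-M\|_F$. Then
\[
\F(M)\le\lambda r+\lambda(\sigma_{r+1}(M)/\nu)^p<\lambda r+\min\{\lambda,L_f\dist(M,\B_r)\}.
\]
The right side is a lower bound for $\F_0(Z)$ if $Z\in\B$ has rank at least $r$. It is also one if $\rank Z<r$, since then $f(Z)\ge L_f\sigma_r(M)\ge(r+1)\lambda$.
\end{proof}

When the error bound fails along a curve, one loss defeats all values of $\nu$.

\begin{lemma}\label{curve}
Let $X(\delta)$ be polynomial in $\delta$, with $\rank X(0)=r\ge1$. Suppose that, for some $c>0$ and all small $\delta\ge0$,
\begin{equation}\label{bad}
X(\delta)\in\B,\qquad \dist(X(\delta),\B_r)\ge c\delta,\qquad \sigma_{r+1}(X(\delta))=O(\delta^N).
\end{equation}
Then there are $\lambda>0$ and a loss \eqref{loss} such that $\min_\B\F<\min_\B\F_0$ for all $p>1/N$ and all $\nu>0$. For small $\nu$, the two problems have no common minimizer.
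\end{lemma}
\begin{proof}
Since $X(0)\in\B_r$, the derivative $H=X'(0)$ is nonzero. Put $t(X)=\langle X-X(0),H\rangle/\|H\|_F^2$ and
\[
f(X)=\frac2c\,\|X-X(0)-t(X)H\|_1+|t(X)-\tau|,\qquad\lambda=2\tau .
\]
Choose $\tau>0$ so small that
\begin{itemize}
\item[(a)] $\dist(X(0)+tH,\B_r)\ge ct/2$ for $0\le t\le2\tau$;
\item[(b)] $f(Z)\le(2r+1)\tau$ implies $\sigma_r(Z)\ge\sigma_r(X(0))/2$.
\end{itemize}
Condition (b) can be met because its hypothesis gives $\|Z-X(0)\|_F=O(\tau)$.

If $f(Z)<\tau$, then $t=t(Z)$ lies in $(0,2\tau)$ and $\|Z-X(0)-tH\|_F<ct/2$. So $f\ge\tau$ on $\B_r$ by (a). We have $\F_0(X(0))=(2r+1)\tau$, and by (b) every $Z\in\B$ with $\F_0(Z)\le(2r+1)\tau$ has rank exactly $r$. Thus $\min_\B\F_0=(2r+1)\tau$. On the other hand,
\[
\F(X(\delta))\le(2r+1)\tau-\delta+O(\delta^2)+O(\delta^{Np}),
\]
which is smaller for small $\delta>0$. Finally, if $\nu\le\sigma_r(X(0))/2$, then $\F=\F_0$ at each minimizer of $\F_0$, so none of them minimizes $\F$.
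\end{proof}

\section{Rounding algorithms and their error analysis}

In this section, we move a truncated singular value decomposition back into the box without raising its rank. We give two procedures and then show that their errors have the optimal order.

\subsection{Rounding towards an interior vector}
The first procedure applies Robinson's use of a Slater point \cite{Rob} to each row separately.

\begin{lemma}\label{slater}
Let $X\in\B$, $\gamma>0$ and $\omega=\max_{i,j}(u_{ij}-l_{ij})$. Suppose that the row space of $Y\in\R^{m\times n}$ contains a vector $w$ with $l_{ij}+\gamma\le w_j\le u_{ij}-\gamma$ for all $i,j$. Then there is $Z\in\B$ with $\rank Z\le\rank Y$ and
\[
\|Z-X\|_F\le\sqrt n\,(\omega/\gamma)\|X-Y\|_F .
\]
The same holds for the column space, with $\sqrt m$ in place of $\sqrt n$.
\end{lemma}
\begin{proof}
Let $x_i,y_i$ be the rows of $X,Y$. Put $t_i=\|x_i-y_i\|/\gamma$ and $z_i=(y_i+t_iw)/(1+t_i)$. If $t_i=0$, then $z_i=x_i$. Otherwise $w'=w+(y_i-x_i)/t_i$ obeys the bounds of row $i$, and $z_i=(x_i+t_iw')/(1+t_i)$. So $z_i$ obeys these bounds, and $\|z_i-x_i\|\le t_i\sqrt n\,\omega$. Squaring and summing over $i$ proves the claim.
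\end{proof}

If the origin is interior to $\B$, we can take $w=0$. For a positive interval, the minimax theorem supplies a suitable row or a suitable column.

\begin{lemma}\label{positive}
Let $\B=[l,u]^{m\times n}$ with $l>0$. If $X\in\B$ and $\sigma_{r+1}(X)\le l(u-l)/(16u)$, then
\[
\dist(X,\B_r)\le 8\sqrt m\,(u/l)\|X-X_{[r]}\|_F .
\]
\end{lemma}
\begin{proof}
Put $\mu=(l+u)/2$, $\theta=(u-l)/(4u)$ and $\gamma=l\theta/2$. Compare $\mu$ with the value of the matrix game $X$. Either a convex combination of the rows has all entries in $[l,\mu]$, or a convex combination of the columns has all entries in $[\mu,u]$. Multiply it by $1+\theta$ in the first case and by $1-\theta$ in the second. All entries now lie in $[l+2\gamma,u-2\gamma]$. The same combination formed from $X_{[r]}$ differs from it by at most $2\sigma_{r+1}(X)\le\gamma$ in each entry. Lemma \ref{slater} applies with $Y=X_{[r]}$.
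\end{proof}

\subsection{Pivot rounding}
For the interval $[0,1]$ there may be no interior row or column. Algorithm \ref{alg} adds multiples of one row and of one column, so that their cross term covers the approximation error.

\begin{algorithm}[ht]
\caption{Pivot rounding.}\label{alg}
\begin{algorithmic}
\REQUIRE $X\in[0,1]^{m\times n}$, a matrix $Y$, and vectors $a,b\ge0$ with $|X_{ij}-Y_{ij}|\le a_ib_j$.
\STATE \textbf{Step 1.} Call $(i,j)$ eligible if $X_{ij}>4\max\{a_i,b_j\}^2$. If no position is eligible, return $Z=0$. Otherwise take an eligible $(s,t)$ with $h:=X_{st}$ as large as possible.
\STATE \textbf{Step 2.} Compute $W=(I+2h^{-1/2}ae_s^T)\,Y\,(I+2h^{-1/2}e_tb^T)$.
\STATE \textbf{Step 3.} Put $\alpha_i=1/(1+4a_i)$ if $4a_i^2\le h$, and $\alpha_i=0$ otherwise. Define $\beta_j$ from $b_j$ in the same way.
\ENSURE $Z=(\alpha_iW_{ij}\beta_j)$.
\end{algorithmic}
\end{algorithm}

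\begin{theorem}\label{pivot}
The output of Algorithm \ref{alg} satisfies $Z\in[0,1]^{m\times n}$, $\rank Z\le\rank Y$ and $|Z_{ij}-X_{ij}|\le4(a_i+b_j)$. Consequently, for $\B=[0,1]^{m\times n}$, all $X\in\B$ and all $r$,
\begin{equation}\label{half}
\dist(X,\B_r)\le8(mn)^{1/4}\Big(\sum_{i>r}\sigma_i(X)\Big)^{1/2}.
\end{equation}
\end{theorem}
\begin{proof}
The rank bound is clear. At an ineligible position,
\begin{equation}\label{inel}
X_{ij}\le\sqrt{X_{ij}}\le2\max\{a_i,b_j\}.
\end{equation}
This settles the case in which Step 1 returns $Z=0$. If $\alpha_i\beta_j=0$, then $(i,j)$ is ineligible by the maximality of $h$, and \eqref{inel} applies again.

Consider the submatrix on which $\alpha_i\beta_j>0$. It contains $(s,t)$. On it $a_i,b_j\le\sqrt h/2$, and $X_{ij}\le h$ whether or not $(i,j)$ is eligible. We have
\[
W_{ij}=Y_{ij}+2h^{-1/2}(a_iY_{sj}+b_jY_{it})+4h^{-1}a_ib_jY_{st}.
\]
Replacing $Y$ by $X$ changes each of the four terms by at most $a_ib_j$, and turns the last one into $4a_ib_j$. Hence
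\[
X_{ij}\le W_{ij}\le X_{ij}+2\sqrt h\,(a_i+b_j)+8a_ib_j\le X_{ij}+4(a_i+b_j).
\]
It follows that $0\le Z_{ij}\le1$. The entrywise estimate follows from $1-4a_i-4b_j\le\alpha_i\beta_j\le1$.

For \eqref{half}, write $X-X_{[r]}=\sum_{k>r}\sigma_ky_kz_k^T$ with unit singular vectors $y_k,z_k$. By the Cauchy--Schwarz inequality we may take $Y=X_{[r]}$ and
\[
a_i^2=\sqrt{m/n}\sum_{k>r}\sigma_ky_{ki}^2,\qquad b_j^2=\sqrt{n/m}\sum_{k>r}\sigma_kz_{kj}^2 .
\]
Then $\|Z-X\|_F\le4(\sqrt n\|a\|+\sqrt m\|b\|)$, which is the right side of \eqref{half}.
\end{proof}

\subsection{Sharp exponents and thresholds}
The square root in \eqref{half} is forced by
\[
T_\delta=\begin{pmatrix}1&0&\delta\\1&1&0\\0&\delta&0\end{pmatrix},\qquad0<\delta\le1 .
\]

\begin{lemma}\label{three}
The matrix $T_\delta-\delta^2e_3e_3^T$ has rank two. Every $Z\in\R^{3\times3}$ with $Z_{33}\ge0$ that is entrywise within $\delta/10$ of $T_\delta$ is nonsingular.
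\end{lemma}
\begin{proof}
The first claim is a direct computation. For the second, expand
\[
\det Z=Z_{33}(Z_{11}Z_{22}-Z_{12}Z_{21})+Z_{13}Z_{21}Z_{32}
+(Z_{12}Z_{23}Z_{31}-Z_{13}Z_{22}Z_{31}-Z_{11}Z_{23}Z_{32}).
\]
The three summands are at least $0$, $0.729\delta^2$ and $-0.243\delta^2$, respectively.
\end{proof}

\begin{theorem}\label{origin}
Suppose that $0\in\B$. If $0$ is interior to $\B$, then $p=1$ is admissible. Otherwise there are $\lambda>0$ and a loss \eqref{loss} for which \eqref{lc} is inexact for all $p>1/2$ and all $\nu>0$.
\end{theorem}
\begin{proof}
The first claim follows from Lemma \ref{slater} with $w=0$ and Lemma \ref{suff}. For the second, permute rows and columns and change their signs so that $l_{11}=0$ and $u_{1j},u_{i1}>0$ for all $i,j$. By Lemma \ref{curve}, it suffices to verify \eqref{bad} with $N=2$. Fix a small $\varepsilon>0$.

Suppose that $u_{ij}=0$ for some $i,j\ge2$. Let $X(\delta)$ equal $\varepsilon\left(\begin{smallmatrix}0&\delta\\\delta&-1\end{smallmatrix}\right)$ in rows $1,i$ and columns $1,j$, and vanish elsewhere. Then $\sigma_2(X(\delta))\le\varepsilon\delta^2$. Every $Z\in\B$ at distance less than $\varepsilon\delta$ has $Z_{11}Z_{ij}-Z_{1j}Z_{i1}<0$. This gives \eqref{bad} with $r=1$.

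If instead all $u_{ij}$ are positive, pad $\varepsilon T_\delta$ with zeros and reorder it so that its $(3,3)$ entry is in position $(1,1)$. Lemma \ref{three} gives \eqref{bad} with $r=2$.
\end{proof}

\begin{theorem}\label{common}
Let $\B=[l,u]^{m\times n}$. The largest admissible exponent is $1$ if $lu\ne0$ and $1/2$ if $lu=0$. Moreover, there is $\kappa>0$ such that, for $\lambda/L_f\le\kappa$,
\begin{itemize}
\item[(i)] $\bar\nu_1\asymp\lambda/(L_f\sqrt n)$ if $lu<0$;
\item[(ii)] $\bar\nu_1\asymp\lambda/(L_f\sqrt m)$ if $lu>0$;
\item[(iii)] $\bar\nu_{1/2}\asymp\lambda^2/(L_f^2\sqrt{mn})$ if $lu=0$.
\end{itemize}
Here $\kappa$ and the implied constants depend only on $l$ and $u$.
\end{theorem}
\begin{proof}
After a change of sign and scale, assume $l>0$ in (ii) and $[l,u]=[0,1]$ in (iii). Admissibility and the lower bounds on $\bar\nu_p$ follow from Lemma \ref{suff}, combined with Lemma \ref{slater}, Lemma \ref{positive} and Theorem \ref{pivot}, respectively. Theorem \ref{origin} excludes $p>1/2$ in (iii).

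For the upper bounds we apply Lemma \ref{test} to matrices $M_\delta\in\B$ of rank $r+1$, with $\delta\downarrow0$. In each case $M_0$ has an invertible $r\times r$ submatrix depending only on $l$ and $u$. Hence the condition on $\sigma_r(M_\delta)$ holds for a suitable $\kappa$.

(i) Let $r=1$. Let $M_\delta$ equal $u$ in its first row and first column, and $(1-\delta)u$ elsewhere. Raising the corner entry to $u/(1-\delta)$ gives rank one, so $\sigma_2(M_\delta)\le2u\delta$. For $Z\in\B_1$ and $2\le j\le n$, we have $Z_{11}Z_{jj}=Z_{1j}Z_{j1}$. If $Z_{jj},Z_{1j},Z_{j1}$ were all within $u\delta/3$ of their values in $M_\delta$, then
\[
Z_{11}Z_{jj}\le u^2(1-2\delta/3)<Z_{1j}Z_{j1},
\]
a contradiction. Thus $\dist(M_\delta,\B_1)\ge u\delta\sqrt{n-1}/3$, and we may take $C=\sqrt{n-1}/6$.

(ii) Let $r=2$ and $k=\lfloor(m-1)/2\rfloor\ge m/4$. Let $g\in\R^m$ consist of one entry $-1$, then $k$ zeros, and then ones. Put $g^+=\max\{g,0\}$. The first two columns of $M_\delta$ are $u(\mathbf1-\delta g^+)$ and $l(\mathbf1+\delta g^+)$, and all others are $\frac{u+l}2\mathbf1+\frac{u-l}2g$. Replacing $g^+$ by $g$ gives rank two, so $\sigma_3(M_\delta)\le2u\delta$.

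Let $Z_\delta\in\B_2$ be nearest to $M_\delta$. Since $M_0\in\B_2$, we have $Z_\delta=M_0+O(\delta)$, so the column space of $Z_\delta$ tends to $\operatorname{span}\{\mathbf1,g\}$. For $w=e_2/l-e_1/u$, we have $M_\delta w=2\delta g^+$ and $Z_\delta w\ge0$. Each limit point of the bounded family $Z_\delta w/(2\delta)$ therefore has the form $\alpha\mathbf1+\beta g\ge0$. In particular $\beta\le\alpha$, and
\[
\|\alpha\mathbf1+\beta g-g^+\|^2\ge k\big(\alpha^2+(\alpha+\beta-1)^2\big)\ge k/9 .
\]
As $\|w\|\le\sqrt2/l$, we get $\dist(M_\delta,\B_2)\ge l\delta\sqrt m/5$ for small $\delta$. We may take $C=l\sqrt m/(10u)$.

(iii) Let $r=2$. Split the rows into three nearly equal groups, do the same with the columns, and fill the nine blocks with the entries of $T_\delta$. The resulting $M_\delta$ contains $\lfloor m/3\rfloor\lfloor n/3\rfloor\ge mn/25$ disjoint copies of $T_\delta$. By Lemma \ref{three},
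\[
\sigma_3(M_\delta)\le\delta^2\sqrt{mn},\qquad\dist(M_\delta,\B_2)\ge\delta\sqrt{mn}/50 .
\]
We may take $p=1/2$ and $C=(mn)^{1/4}/50$.
\end{proof}

\section{Sign boxes with exponent $2^{-\Theta(n^2)}$}

In this section, we show that Proposition \ref{universal} has the right order. We first use signs to force entries to vanish. We then express comparisons of matrix products by one rank bound. Finally, we fit about $k^2$ squarings into a bounded number of products of matrices of size $O(k)$.

Three ideas are borrowed. Repeated squaring is the classical source of large \L ojasiewicz exponents; see \cite{Kol}. Encoding arithmetic by incidences goes back to von Staudt and underlies Mn\"ev's universality theorem \cite{Mn}. The index pattern in Subsection \ref{sub:chain} is a form of the one by which Strassen \cite{Str} extracted order $k^2$ scalar products from one matrix product.

\subsection{Forcing zeros by signs}

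\begin{lemma}\label{zeros}
Let $\bar P\in\R^{a\times r}$ and $\bar Q\in\R^{r\times b}$ have rank $r$, with nonzero rows $\bar p_i$ and columns $\bar q_j$, respectively. Let $\Omega\subseteq[a]\times[b]$. Suppose that, for each $i$, the columns $\bar q_j$ with $(i,j)\in\Omega$ span the hyperplane $\bar p_i^\perp$ and satisfy a relation
\[
\sum_{j:(i,j)\in\Omega}c_{ij}\bar q_j=0\qquad\text{with all }c_{ij}\ne0 .
\]
If $Z$ and $Z'$ are sufficiently close to $\bar P\bar Q$, $\rank\binom{Z}{Z'}\le r$, and $c_{ij}Z_{ij}\ge0\ge c_{ij}Z'_{ij}$ on $\Omega$, then $Z$ vanishes on $\Omega$.
\end{lemma}
\begin{proof}
Multiplying $\binom{Z}{Z'}$ by a fixed left inverse of $\binom{\bar P}{\bar P}$ gives a matrix $Q$ close to $\bar Q$. Its rows form a basis of the row space of $\binom{Z}{Z'}$. Hence $Z=PQ$ and $Z'=P'Q$ with $P,P'$ close to $\bar P$.

Fix $i$, and let $j$ range over the indices with $(i,j)\in\Omega$. The map $(c,t)\mapsto\sum_jc_jq_j-t\bar p_i^T$ is onto when $Q=\bar Q$, so its kernel varies continuously with $Q$. Thus $\sum_jc_jq_j=t\bar p_i^T$ for some $t$ and some $c_j$ having the same strict signs as $c_{ij}$. Multiplication by the rows $p_i$ and $p_i'$ gives
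\[
t\,p_i\bar p_i^T=\sum_jc_jZ_{ij}\ge0,\qquad t\,p_i'\bar p_i^T=\sum_jc_jZ'_{ij}\le0 .
\]
Both $p_i\bar p_i^T$ and $p'_i\bar p_i^T$ are positive. So $t=0$, and each nonnegative term $c_jZ_{ij}$ vanishes.
\end{proof}

\subsection{Encoding matrix products}
Let $\cS$ be a finite set of $K\times K$ matrices that contains $I$. Assume that their entries are polynomials in $\delta$ with nonnegative coefficients. For two polynomials, write $a\preceq b$ if $a(\delta)\le b(\delta)$ for all small $\delta>0$. The next definition will record which entries remain positive in a nearby matrix of low rank.

\begin{defi}\label{mark}
Suppose that some entries of the matrices in $\cS$ are marked. For $A,B\in\cS$, say that the pair $(A,B)$ is marked at $(i,j)$ if $A_{ih}$ and $B_{hj}$ are both marked for some $h$. The marking is \emph{consistent} if the following hold for all $A,B,C\in\cS$ and all $i,j$.
\begin{itemize}
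\item[(M1)] Entries that vanish identically are unmarked, and entries with a nonzero constant term are marked.
\item[(M2)] If $C_{ij}\preceq(AB)_{ij}$ and $C_{ij}$ is marked, then $(A,B)$ is marked at $(i,j)$.
\item[(M3)] If $(AB)_{ij}\preceq C_{ij}$ and $(A,B)$ is marked at $(i,j)$, then $C_{ij}$ is marked.
\end{itemize}
\end{defi}

\begin{lemma}\label{encode}
Let $|\cS|\le g$, and let $D\in\cS$ have two distinguished entries $\delta$ and $\delta^N$, where $N\ge2$. Suppose that every consistent marking that marks the first also marks the second. Then, for $m\ge n\ge(g^2+18g+6)K$, there are an $m\times n$ sign box and a polynomial curve satisfying the hypotheses of Lemma \ref{curve} with $r=3K$.
\end{lemma}
\begin{proof}
\emph{Construction.} Let $\mathcal G$ consist of $I_r$ and, for each $A\in\cS$, the matrices
\[
\begin{pmatrix}I&0&0\\A&-I&0\\0&0&I\end{pmatrix},\qquad
\begin{pmatrix}I&0&0\\0&I&0\\A&0&-I\end{pmatrix},\qquad
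\begin{pmatrix}I&0&0\\0&I&0\\0&A&-I\end{pmatrix}.
\]
Each $G\in\mathcal G$ satisfies $G^2=I_r$. Let $P(\delta)$ be the vertical stack of all $G\in\mathcal G$. Let $Q(\delta)$ be the horizontal concatenation of
\[
G,\quad G(\mathbf1\mathbf1^T-I_r)\quad(G\in\mathcal G),\qquad (I;B;C)\quad(B,C\in\cS),
\]
where $(I;B;C)$ denotes a block column. Both factors contain $I_r$. Hence $Y=PQ$ has rank $r$ for every $\delta$ and contains $P$ and $Q$ as submatrices.

In this copy of $Q$, consider the third block of $(I;I;D)$, and replace its distinguished entry $\delta^N$ by zero. Call the resulting modification of $Y$ by $\hat Y$. Let $\Omega$ be the set of positions where $\hat Y$ vanishes identically. Note that $\hat Y(0)=Y(0)$.

We check the hypothesis of Lemma \ref{zeros} for $P(0)$, $Q(0)$ and $\Omega$. Row $i$ of $G$ annihilates, identically in $\delta$, the $r-1$ columns $Ge_j$ with $j\ne i$ and their sum $G(\mathbf1\mathbf1^T-I_r)e_i$. At $\delta=0$, these $r$ columns span the required hyperplane and satisfy a relation with no zero coefficient. The other columns selected by $\Omega$ in this row lie in the same hyperplane. Express their sum through the $r$ columns, and add a large multiple of the first relation. This gives the coefficients $c_{ij}\ne0$.

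We now assign signs to the positions of $\binom{\hat Y}{\hat Y}$. Outside $\Omega$, both copies receive the sign of $\hat Y_{ij}(\delta)$ for small $\delta>0$. On $\Omega$, the upper copy receives the sign of $c_{ij}$ and the lower copy receives the opposite sign. For a small fixed $\varepsilon>0$, the curve $X(\delta)=\varepsilon\binom{\hat Y(\delta)}{\hat Y(\delta)}$ lies in the corresponding sign box for small $\delta\ge0$. Moreover,
\[
\rank X(0)=r,\qquad\sigma_{r+1}(X(\delta))\le\sqrt2\,\varepsilon\delta^N .
\]
It has at most $(g^2+18g+6)K$ rows and columns. Padding with zeros, with intervals $[0,1]$, cannot decrease the distance to $\B_r$. So it remains to prove $\dist(X(\delta),\B_r)\ge\varepsilon\delta$ before padding.

\emph{The distance bound.} Let $\delta>0$ be small. Suppose that $\binom Z{Z'}$ obeys the sign constraints, has rank at most $r$, and is at distance less than $\delta$ from $\binom{\hat Y(\delta)}{\hat Y(\delta)}$. By Lemma \ref{zeros}, $Z$ vanishes on $\Omega$. In particular, the block of $Z$ corresponding to $I_r\cdot I_r$ is a positive diagonal matrix $\Delta$. Since $\rank Z\le r$, we have $Z=\tilde P\tilde Q$, where $\tilde P\Delta$ and $\tilde Q$ are the submatrices of $Z$ in the positions of $P$ and $Q$.

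In $\tilde P$, and in the block columns of $\tilde Q$ corresponding to $(I;B;C)$, zero blocks stay zero. Each block $\pm I$ becomes a diagonal matrix with the same strict sign. Each occurrence of $A\in\cS$ becomes a nonnegative matrix, which is zero where $A$ vanishes identically and positive where $A(0)$ is positive.

The following blocks of $Y$ vanish identically, so the corresponding blocks of $Z$ vanish:
\[
\begin{aligned}
&(B,-I,0)(I;B;C),&&(C,0,-I)(I;B;C),\\
&(0,I,-I)(I;A;A),&&(0,A,-I)(I;I;A).
\end{aligned}
\]
Each of these equations says that two occurrences agree up to positive diagonal scalings, and hence have equal supports. By the first, the support of the middle block of $(I;B;C)$ in $\tilde Q$ depends only on $B$. By the second, the support of its last block depends only on $C$. By the third, these two supports coincide when $B=C=A$. By the fourth, the occurrence of $A$ in the row $(0,A,-I)$ has that support too. Mark the entries of $A$ in this common support.

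Condition (M1) holds. The block $(0,A,-I)(I;B;C)=AB-C$ of $Y$ corresponds to a block $\tilde A\tilde B-\Delta'\tilde C$ of $Z$, where $\Delta'$ is positive diagonal. If $C_{ij}\preceq(AB)_{ij}$, then its $(i,j)$ entry is nonnegative, either by its sign constraint or because its position is in $\Omega$. This proves (M2), and (M3) follows in the same way.

Thus the marking is consistent. The entry $\delta$ of $D$ is marked, because $Z$ is at distance less than $\delta$ from $\hat Y(\delta)$. The entry $\delta^N$ is unmarked, because its position in $(I;I;D)$ belongs to $\Omega$. This contradicts the hypothesis.
\end{proof}

\subsection{A chain of squarings}\label{sub:chain}
We need a way to compare entries in different positions. Given $A,A'\in\cS$ and maps $\pi,\pi'$ of the index set into itself, take zero-one selection matrices $E,E'$ with
\[
(EAE')_{ij}=A_{\pi(i),\pi'(j)} .
\]
Add $E$, $E'$ and $EA$ to $\cS$. In a consistent marking, the pair $(EA,E')$ is marked at $(i,j)$ exactly when $A_{\pi(i),\pi'(j)}$ is marked. So (M2) and (M3) give the following rule for the two entries $A_{\pi(i),\pi'(j)}$ and $A'_{ij}$:
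\begin{equation}\label{link}
\text{if one is marked and is $\preceq$ the other, then the other is marked.}
\end{equation}
We call this a \emph{link}. It costs three matrices and acts on all $(i,j)$ at once.

\begin{lemma}\label{chain}
For each $k\ge2$, the hypotheses of Lemma \ref{encode} can be met with $K=3k+1$, $g=44$ and $N=(2+2^{k-1})^k$.
\end{lemma}
\begin{proof}
\emph{The matrices.} Put $z_1=\delta$, and for $s,t\in[k]$ define
\[
x_{s,t}=z_s^{\,2+2^{t-1}},\qquad y_{s,t}=z_s,\qquad z_{s+1}=x_{s,k}.
\]
Then $x_{s,1}=z_s^3$, $z_{k+1}=\delta^N$, and $x_{s,t}^2=z_s^2x_{s,t+1}$ for $t<k$.

Index rows and columns by $\{-k,\dots,2k\}$. Let $D$ be diagonal, with $D_{ss}=z_s$ for $s\in[k+1]$ and zeros elsewhere. For an array $w$ on $[k]^2$, define matrices $\cL w$ and $\cR w$ by
\[
(\cL w)_{s-t,\,t}=w_{s,t},\qquad(\cR w)_{t,\,s+t}=w_{s,t},
\]
with all other entries zero. We call the entry holding $w_{s,t}$ the \emph{cell} $(s,t)$. With arrays extended by zero outside $[k]^2$,
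\begin{equation}\label{conv}
(\cL w\,\cR w')_{s-t,\,s+t}=\sum_d w_{s+d,\,t+d}\;w'_{s-d,\,t+d}.
\end{equation}
Every term with $d\ne0$ has a factor whose first index exceeds $s$. We use this fact twice.

First, $x_{s',t'}\preceq z_{s+1}^3\preceq x_{s,t}^2$ whenever $s'>s$. Hence, for $t<k$,
\begin{equation}\label{dom}
(\cL x\,\cR x)_{s-t,\,s+t}\preceq kx_{s,t}^2\preceq z_sx_{s,t+1}\preceq V_{s-t-1,\,s+t+1}
\end{equation}
for both $V=\cL x\,\cR y$ and $V=\cL y\,\cR x$.

Let $\cS$ contain the eleven matrices
\[
I,\ D,\ D^2,\ D^3,\ \cL x,\ \cR x,\ \cL y,\ \cR y,\ \cL x\,\cR x,\ \cL x\,\cR y,\ \cL y\,\cR x .
\]
Add the following eleven links:
\begin{itemize}
\item[(a)] in each of $\cL x,\cR x,\cL y,\cR y$, the cell $(s,t+1)$ with the cell $(s,t)$;
\item[(b)] the cell $(s,1)$ of $\cL x$ and of $\cR x$ with $(D^3)_{ss}$, and the cell $(s,1)$ of $\cL y$ and of $\cR y$ with $D_{ss}$;
\item[(c)] the cell $(s,k)$ of $\cL x$ with $D_{s+1,s+1}$;
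\item[(d)] for both matrices $V$ above, $V_{i-1,j+1}$ with $(\cL x\,\cR x)_{ij}$.
\end{itemize}
In each link, $\pi$ and $\pi'$ are translations or constant maps, defined arbitrarily where a translation leaves the index set. For example, (c) uses $\pi(i)=i-1-k$ and $\pi'(j)=k$. Thus $|\cS|\le11+33=44$. The entries linked in (b) and (c) are equal.

\emph{Propagation of marks.} Take a consistent marking in which $D_{11}$ is marked, and let $s$ be the largest index for which $D_{ss}$ is marked. Suppose that $s\le k$. By (M1)--(M3), the matrices $D$, $D^2$ and $D^3$ are marked in the same positions.

Both $x$ and $y$ are nonincreasing in their second index. So if a cell $(s',t)$ is marked in one of $\cL x,\cR x,\cL y,\cR y$, then (a) marks its cell $(s',1)$, and (b) marks $D_{s's'}$. Consequently,
\begin{equation}\label{dead}
\text{no cell with first index greater than $s$ is marked.}
\end{equation}

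We show by induction on $t$ that the cell $(s,t)$ is marked in both $\cL x$ and $\cR x$. For $t=1$ this follows from (b). If it holds for some $t<k$, then $(\cL x\,\cR x)_{s-t,s+t}$ is marked by (M3). By (d), \eqref{link} and \eqref{dom}, so is $(\cL x\,\cR y)_{s-t-1,s+t+1}$. By (M2) and \eqref{conv}, there is $d$ such that the cell $(s+d,t+1+d)$ of $\cL x$ and the cell $(s-d,t+1+d)$ of $\cR y$ are marked. Now \eqref{dead} forces $d=0$, so the cell $(s,t+1)$ of $\cL x$ is marked. The same argument with $\cL y\,\cR x$ marks the cell $(s,t+1)$ of $\cR x$.

In particular, the cell $(s,k)$ of $\cL x$ is marked. Then (c) marks $D_{s+1,s+1}$, contrary to the choice of $s$. Hence $s=k+1$, and the entry $\delta^N$ is marked.
\end{proof}

\begin{theorem}\label{main}
There are absolute constants $c>0$ and $n_0$ with the following property. For all $m\ge n\ge n_0$, there are a sign box $\B\subset\R^{m\times n}$, a number $\lambda>0$ and a loss \eqref{loss} such that
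\[
\min_\B\F<\min_\B\F_0\qquad\text{for all }p>2^{-cn^2}\text{ and all }\nu>0 .
\]
For these $p$ and small $\nu$, problems \eqref{l0} and \eqref{lc} have no common minimizer. Consequently, the supremum $p_*(m,n)$ of the exponents admissible for all $m\times n$ boxes satisfies
\[
9^{-4mn}\le p_*(m,n)\le2^{-cn^2}.
\]
\end{theorem}
\begin{proof}
Let $k$ be the largest integer with $3000(3k+1)\le n$. Since $44^2+18\cdot44+6<3000$, Lemmas \ref{encode} and \ref{chain} provide a sign box and a curve satisfying \eqref{bad} with $N\ge2^{k(k-1)}$. For a suitable $c>0$ and all large $n$, we have $N\ge2^{cn^2}$. The conclusions follow from Lemma \ref{curve} and Proposition \ref{universal}.
\end{proof}

By \eqref{bad}, the same estimates hold for the worst H\"older exponent in the error bound \eqref{eb} over sign boxes. They determine $\log(1/p_*(m,n))$ up to a constant factor whenever $m/n$ is bounded. We have not determined its order when $m$ is much larger than $n$.

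\end{document}
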